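Claude

*Autonomous unpublished manuscript*

LIMITS OF MAXIMIN PRIORS AND A BROWN IDENTITY AT p = ∞

We ask what becomes of the normal mean game under $L^p$ loss as $p\to\infty$, and we show that it becomes exactly solvable. Uniformly over all priors and all dimensions, the normalized Bayes risk is within $O(p^{-1/2})$ of an average of Hellinger affinities between smoothed translates of the prior. Nature's problem then reduces to a spectral problem for the simple random walk. Over the priors on the line with mass at least $\varepsilon$ at zero, the value of the game is at most $\sqrt{1-\varepsilon^2}$ for every $p$ and converges to this bound. All maximin priors approach a geometric law on a lattice, which is the form conjectured by Mallows under quadratic loss. The same constant gives the limit of the minimax coverage in sup-norm for sparse vectors. We also solve the limit games for bounded means and for bounded moments of order at most two. Finally, the smallest risk at the origin of a minimax rule in dimension $d$ converges to Pólya's return probability for $\mathbb Z^d$.

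## 1 Introduction

Knowing that Nature has an optimal strategy in a statistical game is usually far from knowing what it is. The normal mean problem is a case in point. We observe $X\sim N(\theta,I_d)$ and evaluate actions with the loss

$$\ell_p(a,\theta):=\frac1{d\,m_p}\sum_{i=1}^d|a_i-\theta_i|^p,\qquad p\in[1,+\infty),$$

where $m_p$ is the $p$-th absolute moment of $N(0,1)$. With this normalization, the unrestricted minimax risk is 1. We write $r_p(\delta,\theta)$ for the risk of a rule, $B_p(\pi)$ for the Bayes risk of a prior, and $V_p(\Gamma):=\sup_{\pi\in\Gamma}B_p(\pi)$ for the value of the game over a set of priors $\Gamma$. Other notations are given in Appendix A.

For $d=1$ and every $p$, Delatte (2026) proves that a proper maximin prior exists over the sparse class

$$\Gamma(\varepsilon):=\{\varepsilon\mathfrak d_0+(1-\varepsilon)\nu:\nu\in\mathcal M_1(\mathbb R^d)\},\qquad\varepsilon\in(0,1),$$

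and recovers the corresponding result of Donoho and Johnstone (1994) for the moment class $\Gamma_m^r:=\{\pi\in\mathcal M_1(\mathbb R):\int|\theta|^r\,d\pi\le m\}$. When $p=2$, these games can be studied through the identity $B_2(\pi)=1-I(\pi*N(0,1))$ of Brown (1971), where $I$ is the Fisher information. Delatte regards a closed form for other exponents as unlikely. For general $p$, the Bayes risk has been studied through bounds and special priors – see Dytso et al. (2018).

Even Brown's identity does not solve the sparse game. Mallows (1978) conjectured that its solution is a two-sided geometric law on a lattice. Bickel and Collins (1983) proved that the solution is discrete, but computations indicate that it is not exactly of this form – see Koenker and Gu (2026). The explicit values in the literature are mostly obtained by fixing the loss and letting the constraint degenerate, as in Bickel (1981, 1983), Donoho and Johnstone (1994), and Johnstone (1994).

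Since a maximin prior is now available for every $p$, it is natural to fix the constraint and follow the solution as $p\to\infty$, that is, as the Statistician becomes concerned only with rare large errors. As far as we know, this question has not been considered. Its answer is simpler than the answer for $p=2$.

In Section 2, we obtain a counterpart of Brown's identity. For $d=1$, Proposition 2.3 reads

$$\sup_{\pi\in\mathcal M_1(\mathbb R)}\Big|B_p(\pi)-\mathrm{Aff}\big(\pi*N(\sqrt p,\tfrac12),\ \pi*N(-\sqrt p,\tfrac12)\big)\Big|\le\frac C{\sqrt p},$$

where $\mathrm{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. No tightness or smoothness is required, so the approximation passes to the value of the game over any class. It shows that Nature is rewarded for pairs of parameters at distance $2\sqrt p$, which is why lattices and random walks appear.

In Section 3, we solve the sparse game on the line. Proposition 3.2 gives

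$$\sup_{p\ge1}V_p(\Gamma(\varepsilon))=\lim_{p\to\infty}V_p(\Gamma(\varepsilon))=\sqrt{1-\varepsilon^2}.$$

Proposition 3.3 shows that every maximin prior asymptotically puts mass $\varepsilon\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^{|j|}$ within $o(1)$ of the point $2j\sqrt p$. Proposition 3.4 recovers the same constant for the estimation of sparse vectors in sup-norm.

In Section 4, we treat compact classes. The minimax risk over $[-\alpha\sqrt p,\alpha\sqrt p]$ converges to the step function $\cos(\pi/(\lfloor\alpha\rfloor+2))$. Under a second moment constraint, the Gaussian prior that is maximin for $p=2$ gives way to a lattice prior built from a Mathieu function.

In Section 5, we turn to higher dimensions. The limit value of the sparse game is given by the lattice Green's function. We also determine the exact size of the Stein effect: the smallest risk at the origin of a minimax rule converges to the return probability of the simple random walk, which is $0.3405\ldots$ for $d=3$.

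## 2 From the Bayes risk to the Hellinger affinity

### 2.1 The L^p loss as an exponential loss

Let $Z\sim N(0,1)$, and let $R_p$ have density $2z^p\phi(z)/m_p$ on $(0,+\infty)$. The first lemma shows that the risk of $X$ comes from noise values within $O(1)$ of $\pm\sqrt p$. The second shows that a shift by $\gamma/\sqrt p$ multiplies the loss at these values by about $e^{\pm\gamma}$. All constants in this section are absolute.

**Lemma 2.1.** *For all $p\ge1$:*

1. $\mathbb E(R_p-\sqrt p)^4\le C$*;*
2. *the Hellinger distance between the law of $R_p$ and $N(\sqrt p,\frac12)$ is at most $C/\sqrt p$;*
3. $p^2(\sqrt p/2+1)^p\le Cm_p$*.*

*Proof.* The variable $R_p^2$ is chi-squared with $p+1$ degrees of freedom, and $|R_p-\sqrt p|\le|R_p^2-p|/\sqrt p$. This gives (1).

For (2), we may assume $p\ge3$. The logarithmic derivative of the ratio of the two densities is $p/z+z-2\sqrt p=(z-\sqrt p)^2/z$. By the Gaussian logarithmic Sobolev inequality and $m_p=(p-1)m_{p-2}$, the squared Hellinger distance is at most

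$$\frac14\,\mathbb E\frac{(R_p-\sqrt p)^4}{R_p^2}=\frac{\mathbb E(R_{p-2}-\sqrt p)^4}{4(p-1)}\le\frac Cp.$$

Finally, (3) follows from $m_p\sim\sqrt2\,(p/e)^{p/2}$ and $e^{-1/2}>1/2$. □

We define

$$\omega(z):=|z|^p\big(1+(|z|-\sqrt p)^4\big)+p(\sqrt p/2+1)^p.$$

By Lemma 2.1, $\mathbb E\,\omega(Z)\le Cm_p$.

**Lemma 2.2.** *There is $C_0\ge1$ such that, for all $p\ge1$, $z\in\mathbb R$, and $0\le\gamma\le\frac12\log p$,*

$$\Big|\,|z+\gamma/\sqrt p|^p-e^\gamma z_+^p-e^{-\gamma}z_-^p\Big|\le\frac{C_0}{\sqrt p}\big(e^{2\gamma}z_+^p+\omega(z)\big).$$

*Proof.* If $|z|<\sqrt p/2$, both $|z+\gamma/\sqrt p|^p$ and $e^\gamma z_+^p+e^{-\gamma}z_-^p$ lie between 0 and $\sqrt p(\sqrt p/2+1)^p\le\omega(z)/\sqrt p$, and the result follows.

Otherwise, set $w:=\sqrt p/|z|\le2$ and $y:=\sqrt p\,|w-1|\le2\big||z|-\sqrt p\big|$. The left side equals $|z|^pD_\pm$, where $\pm$ is the sign of $z$ and

$$D_\pm:=\big|(1\pm\gamma w/p)^p-e^{\pm\gamma}\big|.$$

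If $|w-1|>1/4$, both terms in $D_\pm$ lie in $[0,p]$, so that $D_\pm\le p\le256\,y^4/\sqrt p$.

If $|w-1|\le1/4$, we use the inequality $0\le e^t-(1+t/p)^p\le t^2e^t/p$, valid for $|t|\le p$, with $t=\pm\gamma w$. Together with the mean value theorem, it yields

$$D_\pm\le e^{\pm\gamma+\gamma/4}\Big(\frac{2\gamma^2}p+\frac{\gamma y}{\sqrt p}\Big)\le\frac C{\sqrt p}\,e^{\pm\gamma+\gamma/2}(1+y).$$

By Young's inequality, $e^{3\gamma/2}(1+y)\le2e^{2\gamma}+y^4$ and $e^{-\gamma/2}(1+y)\le2+y^4$. This concludes the proof. □

### 2.2 A uniform approximation of the Bayes risk

Let $\Sigma_i:=I_d-\frac12e_ie_i^\top$, and define

$$A_p(\pi):=\frac1d\sum_{i=1}^d\mathrm{Aff}\big(\pi*N(\sqrt p\,e_i,\Sigma_i),\ \pi*N(-\sqrt p\,e_i,\Sigma_i)\big).$$

**Proposition 2.3** (Brown Identity at $p=\infty$)**.** *For all $d\ge1$, $p\ge1$, and $\pi\in\mathcal M_1(\mathbb R^d)$,*

$$|B_p(\pi)-A_p(\pi)|\le C/\sqrt p.$$

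*Proof.* Both quantities lie in $[0,1]$, so we may assume $\eta:=C_0/\sqrt p\le1/2$. Fix a coordinate $i$. For $x\in\mathbb R^d$, let $Q_x$ be the image of $m_p^{-1}\phi_d(x-\theta)\,d\pi(\theta)$ under $\theta\mapsto z=x_i-\theta_i$. Define

$$F_x(s):=\int|z+s|^p\,dQ_x,\quad a:=\int z_+^p\,dQ_x,\quad b:=\int z_-^p\,dQ_x,\quad\Omega:=\int\omega\,dQ_x.$$

Then $a+b\le\Omega$ and $\int\Omega\,dx=\mathbb E\,\omega(Z)/m_p\le C$. By minimizing the posterior loss, $B_p(\pi)$ is the average over $i$ of $\int\min_sF_x(s)\,dx$. We claim that

$$\big|\min_sF_x(s)-2\sqrt{ab}\,\big|\le5\eta\,\Omega.\tag{2.2.1}$$

For $1\le\lambda\le\sqrt p$, Lemma 2.2 gives

$$\big|F_x(p^{-1/2}\log\lambda)-a\lambda-b/\lambda\big|\le\eta(a\lambda^2+\Omega).\tag{2.2.2}$$

For the upper bound in (2.2.1), we may assume $a\le b$ by reflecting $z$. Take $\lambda=\min\{\sqrt{b/a},\sqrt p\}$, with $\lambda=\sqrt p$ if $a=0$. Then $a\lambda\le\sqrt{ab}$, $b/\lambda\le\sqrt{ab}+\eta b$, and $a\lambda^2\le b$. Hence $\min F_x\le2\sqrt{ab}+3\eta\Omega$.

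For the lower bound, we make no assumption on $(a,b)$, and by reflection it suffices to consider $s\ge0$. Set $\lambda:=\min\{e^{s\sqrt p},1/(2\eta)\}\in[1,\sqrt p]$ and $\xi:=\lambda(1-\eta\lambda)$, so that $1/\xi\le1/\lambda+2\eta$. If $\lambda=e^{s\sqrt p}$, then (2.2.2) gives

$$F_x(s)\ge a\xi+b/\lambda-\eta\Omega\ge a\xi+b/\xi-3\eta\Omega.$$

Otherwise $\xi=1/(4\eta)$. We then restrict the integral defining $F_x(s)$ to $z>0$, decrease $s$ to $p^{-1/2}\log\lambda$, and apply Lemma 2.2. This gives

$$F_x(s)\ge a\xi-\eta\Omega\ge a\xi+b/\xi-5\eta\Omega.$$

Since $a\xi+b/\xi\ge2\sqrt{ab}$, (2.2.1) follows.

As functions of $x$, $2a$ and $2b$ are the densities of $\pi*\kappa^+$ and $\pi*\kappa^-$, where $\kappa^\pm$ is the law of a standard normal vector whose $i$-th coordinate is replaced by an independent $\pm R_p$. By (2.2.1), $\int\min F_x\,dx$ is within $C/\sqrt p$ of $\mathrm{Aff}(\pi*\kappa^+,\pi*\kappa^-)$. By Lemma 2.1, $\kappa^\pm$ is within Hellinger distance $C/\sqrt p$ of $N(\pm\sqrt p\,e_i,\Sigma_i)$. Convolution with $\pi$ does not increase this distance, and $\mathrm{Aff}$ is 1-Lipschitz for it in each argument. We conclude by averaging over $i$. □

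*Reference.* The identity $\inf_\gamma(ae^\gamma+be^{-\gamma})=2\sqrt{ab}$ is the known link between the exponential loss in classification and the Hellinger distance – see Nguyen, Wainwright, and Jordan (2009). Here the label is the sign of the noise. Affinities with a translate also appear in the lower bounds on the Bayes risk of Weiss and Weinstein (1985). Proposition 2.3 shows that a quantity of this type is asymptotically exact for every prior.

*Remark 2.1.* For $\pi=N(0,\tau^2)$ and $v:=1/(2\tau^2+1)$, both sides are explicit: $B_p(\pi)=\exp(-p\,\mathrm{artanh}\,v)$ and $A_p(\pi)=\exp(-pv)$.

### 2.3 The limit game

Let $S_p\mu$ be the image of $\mu$ under $t\mapsto2\sqrt p\,t$, and define

$$H(\mu):=\frac1d\sum_{i=1}^d\mathrm{Aff}(\mu,\ \mu*\mathfrak d_{e_i}).$$

The function $H$ is concave and weakly upper semi-continuous. By rescaling,

$$A_p(S_p\mu)=\frac1d\sum_{i=1}^d\mathrm{Aff}\Big(\mu*N\big(\tfrac{e_i}2,\tfrac{\Sigma_i}{4p}\big),\ \mu*N\big(-\tfrac{e_i}2,\tfrac{\Sigma_i}{4p}\big)\Big).\tag{2.3.1}$$

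A common convolution can only increase the affinity. Hence, for every $\mu\in\mathcal M_1(\mathbb R^d)$,

$$B_p(S_p\mu)\ge H(\mu)-C/\sqrt p.\tag{2.3.2}$$

**Corollary 2.4.** *Let $\Gamma\subseteq\mathcal M_1(\mathbb R^d)$ be non-empty and weakly compact. Then $V_p(S_p\Gamma)\to\max_\Gamma H$. If $\mu_p\in\Gamma$ and $V_p(S_p\Gamma)-B_p(S_p\mu_p)\to0$, then every weak limit point of $\mu_p$ maximizes $H$ over $\Gamma$.*

*Proof.* By (2.3.2), $\liminf V_p(S_p\Gamma)\ge\max_\Gamma H$. If $\mu_p\to\mu$ along a sequence $p\to\infty$, then the measures $\mu_p*N(\pm e_i/2,\Sigma_i/(4p))$ converge weakly to $\mu*\mathfrak d_{\pm e_i/2}$. Proposition 2.3, (2.3.1), and the upper semi-continuity of $\mathrm{Aff}$ give $\limsup B_p(S_p\mu_p)\le H(\mu)$. Both claims follow by compactness. □

To compute $H$, we introduce the transition operator of the simple random walk,

$$Pu(t):=\frac1{2d}\sum_{i=1}^d\big(u(t+e_i)+u(t-e_i)\big),$$

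which acts on functions on $\mathbb Z^d$ or on $\mathbb R^d$. Let $\sigma$ be the image of $\mu$ in $[0,1)^d$ under reduction modulo $\mathbb Z^d$. For $j\in\mathbb Z^d$, let $s\mapsto u_s(j)^2$ be the density of $E\mapsto\mu(E+j)$ with respect to $\sigma$, with $u_s\ge0$. Then $u_s$ is a unit vector of $\ell^2(\mathbb Z^d)$ for $\sigma$-a.e. $s$. Computing the affinities on each unit cube gives

$$\mu=\int\sum_ju_s(j)^2\,\mathfrak d_{s+j}\,d\sigma(s),\qquad H(\mu)=\int\langle u_s,Pu_s\rangle\,d\sigma(s).\tag{2.3.3}$$

In the limit game, Nature thus draws a translate of the lattice and maximizes the quadratic form of the random walk on it.

## 3 Maximin sparse priors on the line

Throughout this section, $d=1$ and $\varepsilon\in(0,1)$. We set $\lambda:=\mathrm{artanh}\,\varepsilon$ and $q:=e^{-\lambda}$, so that $q^2=(1-\varepsilon)/(1+\varepsilon)$, and we define

$$\mu_\varepsilon:=\sum_{j\in\mathbb Z}\varepsilon q^{2|j|}\,\mathfrak d_j.$$

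Summing geometric series shows that $\mu_\varepsilon\in\Gamma(\varepsilon)$ and

$$H(\mu_\varepsilon)=\sqrt{1-\varepsilon^2}=\cosh\lambda-\varepsilon\sinh\lambda=\varepsilon e^{-\lambda}+(1-\varepsilon)\cosh\lambda.\tag{3.0.1}$$

### 3.1 A sharp bound valid for every exponent

The upper bound on the value is not asymptotic and is not specific to powers. Let $\delta_\tau(x):=\mathrm{sign}(x)(|x|-\tau)_+$ be the soft thresholding rule.

**Lemma 3.1.** *Let $L\colon[0,+\infty)\to[0,+\infty)$ be non-decreasing and log-concave, with $L(0)=0$ and $m_L:=\mathbb EL(|Z|)>0$. There is $\tau>0$ such that, under the loss $L(|a-\theta|)$,*

$$r(\delta_\tau,0)\le m_Le^{-\lambda}\qquad\text{and}\qquad\sup_{\theta\in\mathbb R}r(\delta_\tau,\theta)\le m_L\cosh\lambda.$$

*Proof.* By symmetry, let $\theta\ge0$ and $X=\theta+Z$. If $\delta_\tau(X)>\theta$, then $\delta_\tau(X)-\theta=Z-\tau$. Otherwise $Z-\tau\le\delta_\tau(X)-\theta\le0$. In both cases $|\delta_\tau(X)-\theta|\le|Z-\tau|$. Let $R$ have density $2L\phi/m_L$ on $(0,+\infty)$. A change of variables gives

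$$r(\delta_\tau,0)=m_Le^{-\tau^2/2}\,\mathbb Ee^{-\tau R},\qquad r(\delta_\tau,\theta)\le\mathbb EL(|Z-\tau|)=m_Le^{-\tau^2/2}\,\mathbb E\cosh(\tau R).$$

A density that is the product of $\phi$ and a log-concave function has variance at most 1 (Brascamp and Lieb, 1976). This applies to every exponential tilt of the law of $R$. The second derivative of $t\mapsto\log\mathbb Ee^{tR}$ is therefore at most 1, and $\mathbb Ee^{tR}\le\exp(t\,\mathbb ER+t^2/2)$ for all $t\in\mathbb R$. It remains to take $\tau=\lambda/\mathbb ER$. □

**Proposition 3.2** (Value)**.** *There is an absolute constant $C$ such that, for all $p\ge1$ and $\varepsilon\in(0,1)$,*

$$\sqrt{1-\varepsilon^2}-C/\sqrt p\ \le\ V_p(\Gamma(\varepsilon))\ \le\ \sqrt{1-\varepsilon^2}.$$

*The prior $S_p\mu_\varepsilon$ guarantees the lower bound, and soft thresholding at $\lambda m_p/m_{p+1}$ guarantees the upper bound.*

*Proof.* Combine (3.0.1) with (2.3.2) for the lower bound, and with Lemma 3.1 for $L(z)=z^p/m_p$ for the upper bound. □

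### 3.2 Convergence of the maximin priors

Maximin priors over $\Gamma(\varepsilon)$ exist by Corollary 4.14 in Delatte (2026). The class is not tight, so Corollary 2.4 does not apply. Proposition 2.3 gives more than that corollary would, since it locates the mass on the original scale.

**Proposition 3.3** (Mallows' Prior)**.** *For each $p$, let $\pi_p$ be any maximin prior over $\Gamma(\varepsilon)$. The total variation distance between $\pi_p*N(0,\frac12)$ and $(S_p\mu_\varepsilon)*N(0,\frac12)$ is at most $C_\varepsilon p^{-1/4}$. Moreover, for every $\eta>0$,*

$$\lim_{p\to\infty}\sum_{j\in\mathbb Z}\Big|\pi_p\big([2j\sqrt p-\eta,\ 2j\sqrt p+\eta]\big)-\varepsilon\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{|j|}\Big|=0.$$

*Proof.* Let $k$ be the density of $N(0,\frac12)$, $f:=\pi_p*k$, and $J:=[-\sqrt p,\sqrt p)$. Define elements of $L^2(J)$ by $u_j(s):=f(2j\sqrt p+s)^{1/2}$ and $v:=(\varepsilon k)^{1/2}$. Then $\sum_j\|u_j\|^2=1$ and $A_p(\pi_p)=\sum_j\langle u_j,u_{j+1}\rangle$. Let

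$$D:=\sum_{j\ge0}\big(\|u_{j+1}-qu_j\|^2+\|u_{-j-1}-qu_{-j}\|^2\big).$$

Expanding the squares gives $D=1+q^2-(1-q^2)\|u_0\|^2-2qA_p(\pi_p)$. By (3.0.1) and Propositions 2.3 and 3.2,

$$\frac D{2q}+(\|u_0\|^2-\varepsilon)\sinh\lambda=\sqrt{1-\varepsilon^2}-A_p(\pi_p)\le\frac C{\sqrt p}.$$

Since $\pi_p\ge\varepsilon\mathfrak d_0$, we have $u_0\ge v\ge0$, and so

$$\|u_0-v\|^2\le\|u_0\|^2-\|v\|^2\le\|u_0\|^2-\varepsilon+e^{-p}.$$

It follows that $D+\|u_0-v\|^2\le C_\varepsilon/\sqrt p$.

The differences $w_j:=u_j-q^{|j|}v$ satisfy $w_{j+1}=qw_j+(u_{j+1}-qu_j)$ for $j\ge0$. By Minkowski's inequality, $(1-q)\big(\sum_{j\ge0}\|w_j\|^2\big)^{1/2}\le\|w_0\|+\sqrt D$, and the same holds for $j\le0$. Hence

$$\sum_{j\in\mathbb Z}\|u_j-q^{|j|}v\|^2\le C_\varepsilon/\sqrt p.\tag{3.2.1}$$

The first claim follows from the Cauchy–Schwarz inequality and $\int_{\mathbb R\setminus J}k\le e^{-p}$.

Now fix $j$, and let $\nu$ be a vague limit point of the translates of $\pi_p$ by $-2j\sqrt p$. Since $k\in C_0(\mathbb R)$, the functions $u_j^2$ converge pointwise to $\nu*k$ along the corresponding sequence. By (3.2.1), $\nu*k=\varepsilon q^{2|j|}k$, and taking Fourier transforms gives $\nu=\varepsilon q^{2|j|}\mathfrak d_0$. By vague compactness, each term of the series in the statement tends to zero. The intervals are disjoint for large $p$ and the limiting masses sum to 1, so the series tends to zero. □

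*Reference.* Under quadratic loss, Johnstone (1994) verified the conjecture of Mallows (1978) up to the accuracy of an expansion of the minimax risk as the proportion of non-zero means vanishes. In Proposition 3.3, the proportion is arbitrary and the conclusion bears on the maximin priors themselves.

*Remark 3.1.* Delatte (2026) expects the maximin sparse prior to be unique and symmetric for every $p$. Proposition 3.3 gives both properties in the limit. We do not claim them, or an exact lattice structure, for finite $p$.

### 3.3 Sparse vectors in sup-norm

The same pair of strategies solves a game in which no exponent appears. Let $X\sim N(\theta,I_n)$, and let $\Theta_n(\varepsilon)$ be the set of vectors with at least $\varepsilon n$ zero coordinates.

**Proposition 3.4.** *If $n\,\mathbb P(|Z|>t_n)\to\beta\in(0,+\infty)$, then*

$$\lim_{n\to\infty}\ \sup_\delta\inf_{\theta\in\Theta_n(\varepsilon)}\mathbb P_\theta\big(\|\delta(X)-\theta\|_\infty\le t_n\big)=\exp\big(-\beta\sqrt{1-\varepsilon^2}\big).$$

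*Proof.* We apply Lemma 3.1 to each coordinate with $L=\mathbf 1_{(t_n,\infty)}$, so that $nm_L\to\beta$. For large $n$, the coverage on $\Theta_n(\varepsilon)$ is at least $(1-m_Le^{-\lambda})^{\varepsilon n}(1-m_L\cosh\lambda)^{(1-\varepsilon)n}$. By (3.0.1), this has the stated limit.

Conversely, let $h:=2t_n+t_n^{-2}$ and draw the $\theta_i/h$ independently from $\mu_\varepsilon$. A closed cube of side $2t_n$ contains at most one point of $h\mathbb Z^n$. The average coverage of any rule is thus at most $(1-b_n)^n$, where $b_n$ is the error probability of the posterior mode in one coordinate. For $j\ge0$, the mode switches from $jh$ to $(j+1)h$ at $x=(j+\frac12)h+2\lambda/h$, and symmetrically on the negative side. Hence

$$b_n=2\sum_{j\ge0}\varepsilon q^{2j}\Big[\Phi\Big(-\frac h2-\frac{2\lambda}h\Big)+q^2\,\Phi\Big(-\frac h2+\frac{2\lambda}h\Big)\Big].$$

The bracket is equivalent to $2q\,\Phi(-t_n)$, so $nb_n\to\beta H(\mu_\varepsilon)=\beta\sqrt{1-\varepsilon^2}$. We use this computation with $\varepsilon'\in(\varepsilon,1)$ in place of $\varepsilon$. The prior then gives $\Theta_n(\varepsilon)$ a mass tending to 1, so the upper limit of the minimax coverage is at most $\exp(-\beta\sqrt{1-\varepsilon'^2})$. We conclude by letting $\varepsilon'\downarrow\varepsilon$. □

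The coverage of $X$ itself tends to $e^{-\beta}$. Sparsity therefore allows the Gumbel limit of the largest error to be shifted by exactly $\frac12\log(1-\varepsilon^2)$.

## 4 Applications: bounded means and bounded moments

### 4.1 Compact parameter spaces

For a finite subset $E$ of a translate of $\mathbb Z^d$, let $\Lambda(E)$ be the largest eigenvalue of $P$ restricted to $E$, with $\Lambda(\emptyset):=0$.

**Corollary 4.1.** *Let $K\subset\mathbb R^d$ be non-empty and compact. The minimax risk over $\Theta=2\sqrt p\,K$ converges to $\max_s\Lambda(K\cap(s+\mathbb Z^d))$. In particular, for $d=1$ and $\alpha>0$,*

$$\lim_{p\to\infty}\ \inf_\delta\sup_{|\theta|\le\alpha\sqrt p}r_p(\delta,\theta)=\cos\frac{\pi}{\lfloor\alpha\rfloor+2}.$$

*Proof.* By the minimax theorem (Corollary 2.4 in Delatte, 2026), the minimax risk equals $V_p(S_p\mathcal M_1(K))$. The first claim follows from our Corollary 2.4 and (2.3.3). The maximum over $s$ is attained because, up to translation, there are finitely many sets $K\cap(s+\mathbb Z^d)$. A closed interval of length $\alpha$ meets a translate of $\mathbb Z$ in at most $N=\lfloor\alpha\rfloor+1$ points, with equality for some translate. For $N$ consecutive points, $\Lambda=\cos(\pi/(N+1))$. □

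*Reference.* The limit is a discrete counterpart of the Dirichlet eigenvalue in the expansion $1-\pi^2/m^2+o(m^{-2})$ obtained by Bickel (1981) for $[-m,m]$ under quadratic loss. Least favorable priors on lattices occur for the zero–one loss in Zeytinoglu and Mintz (1984).

### 4.2 Priors with bounded moments

We take $d=1$ and $m=(2\sqrt p)^rb$ with $b>0$ fixed, so that $\Gamma_m^r=S_p\Gamma_b^r$. These classes are weakly compact and admit maximin priors (Lemma 4.8 and Corollary 4.9 in Delatte, 2026). Corollary 2.4 applies for every $r>0$. It remains to find which translate of the lattice Nature selects.

**Proposition 4.2.** *Let $0<r\le2$. The function $H$ has a unique maximizer over $\Gamma_b^r$. It has the form $\mu^*=\sum_{j\in\mathbb Z}u_j^2\,\mathfrak d_j$, where $u$ is the positive unit eigenvector for the largest eigenvalue of $P-\lambda|j|^r$ and $\lambda>0$ is such that $\sum_j|j|^ru_j^2=b$. Consequently, $V_p(\Gamma_m^r)\to\sum_ju_ju_{j+1}$, and the maximin priors over $\Gamma_m^r$, rescaled by $1/(2\sqrt p)$, converge weakly to $\mu^*$.*

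*Proof.* The function $\psi(b):=\max_{\Gamma_b^r}H$ is concave and non-decreasing. It is smaller than 1, since no probability measure is invariant under a unit translation. It tends to 1 as $b\to\infty$, as uniform laws on long intervals show. It therefore has a supergradient $\lambda>0$ at $b$. Any maximizer $\mu$ of $H$ over $\Gamma_b^r$ then has moment exactly $b$ and maximizes

$$\mathcal L(\mu):=H(\mu)-\lambda\int|t|^r\,d\mu$$

over all probability measures. By (2.3.3), $\sigma$-almost all its components $\sum_ju_j^2\,\mathfrak d_{s+j}$ also maximize $\mathcal L$. We show that such a component has $s=0$.

Let $F(x):=\sum_ju_je^{i(s+j)x}$, and write $[\,\cdot\,]$ for the mean over $x\in[0,2\pi]$. By Parseval's identity, $[|F|^2]=1$, $\langle u,Pu\rangle=[\cos x\,|F|^2]$, and $\sum_j|s+j|^ru_j^2=\mathcal E(F)$. Here $\mathcal E(F):=[|F'|^2]$ if $r=2$, and if $r<2$,

$$\mathcal E(F):=c_r\int_{\mathbb R}\big[|F(x+y)-F(x)|^2\big]\,|y|^{-1-r}\,dy$$

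for a constant $c_r>0$.

If $f$ is $2\pi$-periodic with $[|f|^2]=1$ and Fourier coefficients $v_j$, then

$$[\cos x\,|f|^2]-\lambda\mathcal E(f)\le\mathcal L\Big(\sum_j|v_j|^2\,\mathfrak d_j\Big)\le[\cos x\,|F|^2]-\lambda\mathcal E(F).$$

The function $|F|$ is $2\pi$-periodic and satisfies $\mathcal E(|F|)\le\mathcal E(F)$. Hence $\mathcal E(|F|)=\mathcal E(F)$, and $f=|F|$ maximizes the left side.

If $r<2$, the equality forces $F(x+y)\overline{F(x)}\ge0$ for almost all $(x,y)$, so $F$ has constant phase. If $r=2$, the maximizer $|F|$ is a non-negative, non-zero solution of Mathieu's equation $\lambda f''+(\cos x)f=cf$, so it has no zero. The identity $|F'|^2=(|F|')^2+|F|^2((\arg F)')^2$ then shows again that $F$ has constant phase. Since $F(x+2\pi)=e^{2\pi is}F(x)$, we get $s=0$ in both cases.

Thus $\mu$ is carried by $\mathbb Z$, and $u$ maximizes the quadratic form of the irreducible Jacobi matrix $P-\lambda|j|^r$. The largest eigenvalue of this matrix is simple and has a positive eigenvector, which determines $\mu$. The last claims follow from Corollary 2.4. □

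*Reference.* The comparison of $F$ with $|F|$ is the diamagnetic inequality – see Lieb and Loss (2001).

*Remark 4.1.* Some restriction on $r$ is needed. Let $r\ge3$ and $b=2^{-r}$. A prior in $\Gamma_b^r$ carried by $\mathbb Z$ belongs to $\Gamma(7/8)$, so it has $H\le\sqrt{15}/8<1/2$ by (2.3.2) and Proposition 3.2. The prior $\frac12(\mathfrak d_{-1/2}+\mathfrak d_{1/2})$ belongs to $\Gamma_b^r$ and has $H=1/2$.

## 5 Higher dimensions: Green's function and Pólya's constant

Let $p_k(j)$ be the probability that the simple random walk on $\mathbb Z^d$ goes from 0 to $j$ in $k$ steps, and define

$$G(z):=\sum_{k\ge0}z^{-k-1}p_k(0),\qquad z\ge1.$$

The probability that the walk ever returns to 0 is $\varrho_d=1-1/G(1)$. It equals 1 if and only if $d\le2$ (Pólya, 1921). We fix a smooth function $\chi\colon\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$. To a positive function $u$ on $\mathbb R^d$, we associate

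$$g_i(t):=\log u(t+e_i/2)-\log u(t-e_i/2),$$

so that

$$\frac1{2d}\sum_{i=1}^d\big(e^{g_i(t+e_i/2)}+e^{-g_i(t-e_i/2)}\big)=\frac{Pu(t)}{u(t)}.\tag{5.0.1}$$

Constants may now depend on $d$ and $u$, but not on $p$ or $t$.

### 5.1 The value of the sparse game

**Proposition 5.1.** *For all $d\ge1$ and $\varepsilon\in(0,1)$,*

$$\lim_{p\to\infty}V_p(\Gamma(\varepsilon))=\inf_{z>1}\Big(z-\frac\varepsilon{G(z)}\Big).$$

*Proof.* Let $f(z):=z-\varepsilon/G(z)$, and note that $S_p\Gamma(\varepsilon)=\Gamma(\varepsilon)$. For $z>1$ and $\eta>0$, set $u:=\eta+\sum_kz^{-k-1}P^k\chi$. Then $(z-P)u\ge\chi$ and $u(0)=G(z)+\eta$, and the $g_i$ are bounded and Lipschitz. We bound the affinities in (2.3.1) by (A.1) with test functions $g_i$. By (5.0.1), uniformly over $\mu\in\Gamma(\varepsilon)$,

$$A_p(S_p\mu)\le\int\frac{Pu}u\,d\mu+\frac C{\sqrt p}\le z-\frac\varepsilon{G(z)+\eta}+\frac C{\sqrt p}.$$

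Proposition 2.3 then gives $\limsup V_p(\Gamma(\varepsilon))\le\inf f$.

For the converse, it suffices by (2.3.2) to show that $\sup_{\Gamma(\varepsilon)}H\ge\inf f$. The vector $v:=(z-P)^{-1}\mathbf 1_{\{0\}}\in\ell^2(\mathbb Z^d)$ is positive, with $v(0)=G(z)$ and $\|v\|^2=-G'(z)$. The prior $\mu_z$ with weights $v(j)^2/\|v\|^2$ has mass $\varepsilon_z:=G(z)^2/\|v\|^2$ at zero. Moreover,

$$H(\mu_z)=z-\varepsilon_z/G(z),\qquad f'(z)=1-\varepsilon/\varepsilon_z.$$

Suppose $f'(z)\ge0$. We mix $\mu_z$, with weight $\varepsilon/\varepsilon_z$, and the uniform law on a large cube, for which $H$ is arbitrarily close to 1. The mixture is in $\Gamma(\varepsilon)$, and the concavity of $H$ gives

$$\sup_{\Gamma(\varepsilon)}H\ge f(z)-(z-1)f'(z).$$

Since $f(z)\ge(1-\varepsilon)z\to\infty$, either $f'$ has a zero or $0<f'\le1$ on $(1,+\infty)$. We conclude by choosing this zero in the first case and by letting $z\downarrow1$ in the second. □

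### 5.2 The size of the Stein effect

The existence proof of Delatte (2026) rests on $X$ being the only minimax rule on the line. This fails for $d\ge3$ – see Brown (1966), and Berger (1978) for explicit improvements under polynomial losses. We measure the failure by

$$s_{p,d}:=\inf\big\{r_p(\delta,0):\ r_p(\delta,\theta)\le1\text{ for all }\theta\in\mathbb R^d\big\}.$$

The constraint must hold exactly, so a uniform error of order $p^{-1/2}$ is not sufficient. The next lemma provides an error that also decays in $\theta$. We write $\langle t\rangle:=(1+|t|^2)^{1/2}$.

**Lemma 5.2.** *Let $u>0$ be smooth, with $|\nabla\log u(t)|\le C\langle t\rangle^{-1}$ and $|\nabla^2\log u(t)|\le C\langle t\rangle^{-2}$. Define the rule $\delta$ by $\delta_i(x):=x_i+p^{-1/2}g_i(x/(2\sqrt p))$. For $p$ large enough and all $t\in\mathbb R^d$,*

$$r_p(\delta,2\sqrt p\,t)\le\frac{Pu(t)}{u(t)}+\frac C{\sqrt p\,\langle t\rangle^2}.$$

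*Proof.* Fix $i$, let $Z\sim N(0,I_d)$, and set $Y:=Z/(2\sqrt p)$ and $\kappa:=\langle t\rangle^{-2}$. Define $\alpha,\beta$ by $\alpha\pm\beta=g_i(t\pm Y)$, and let $\alpha_0,\beta_0$ be their values at $Y=e_i/2$. Pairing $Z$ with $-Z$, we get $\mathbb E|\delta_i-\theta_i|^p=\mathbb E[T\,\mathbf 1\{Z_i>0\}]$ at $\theta=2\sqrt p\,t$, where

$$T:=\big|Z_i+(\beta+\alpha)/\sqrt p\big|^p+\big|Z_i+(\beta-\alpha)/\sqrt p\big|^p.$$

We have $|g_i(t)|\le C\langle t\rangle^{-1}$, $|\nabla g_i(t)|\le C\langle t\rangle^{-2}$, and $\langle t+y\rangle^{-1}\le\sqrt2\,\langle y\rangle\langle t\rangle^{-1}$. Hence $\alpha$ and $\beta$ are bounded, and

$$\alpha^2+|\beta|\le C\kappa\langle Y\rangle^3,\qquad|\alpha-\alpha_0|+|\beta-\beta_0|\le C\kappa\langle Y\rangle^2|Y-e_i/2|.\tag{5.2.1}$$

In particular, $\alpha_0^2+|\beta_0|\le C\kappa$. Let $\Psi(\alpha,\beta):=e^\beta\cosh\alpha$ and $\Psi_0:=\Psi(\alpha_0,\beta_0)$. On bounded sets, $\Psi$ is a Lipschitz function of $(\alpha^2,\beta)$. Thus $|\Psi_0-1|\le C\kappa$.

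Suppose first that $Z_i\ge\sqrt p/2$. Then $w:=\sqrt p/Z_i$ satisfies $w\le2$ and $|w-1|\le4|Y-e_i/2|$. For $p$ large, the inequality $(1+x/p)^p\le e^x$ and (5.2.1) give

$$T\le2Z_i^p\,\Psi(w\alpha,w\beta)\le2Z_i^p\big(\Psi_0+C\kappa\langle Y\rangle^2|Y-e_i/2|\big).$$

Suppose next that $0<Z_i<\sqrt p/2$. In a second-order Taylor expansion of $T$, the terms linear in $\alpha$ cancel, and so

$$T\le2Z_i^p+Cp(\alpha^2+|\beta|)(\sqrt p/2+1)^p\le2Z_i^p\,\Psi_0+C\kappa\langle Y\rangle^3p(\sqrt p/2+1)^p.$$

We now take expectations. Weighting by $2(Z_i)_+^p/m_p$ replaces $Z_i$ by $R_p$. Under this weighted law, $\mathbb E\langle Y\rangle^2|Y-e_i/2|\le C/\sqrt p$ by Lemma 2.1(1). The remainder of the second case has expectation at most $C\kappa m_p/p$ by Lemma 2.1(3). Therefore $\mathbb E|\delta_i-\theta_i|^p\le m_p(\Psi_0+C\kappa/\sqrt p)$. By (5.0.1), the average of $\Psi_0$ over $i$ is $Pu(t)/u(t)$. □

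**Proposition 5.3** (Pólya's Constant)**.** *For every $d\ge1$, $\lim_{p\to\infty}s_{p,d}=\varrho_d$.*

*Proof.* For the lower bound, let $v(j)$ be the probability that the walk started at $j$ is at 0 before it first lies outside a given cube centered at 0. Then $v$ has finite support, $v(0)=1$, and $\langle v,(I-P)v\rangle=1-Pv(0)$. We apply (2.3.2) to the prior with weights $v(j)^2/\|v\|^2$. For any minimax rule $\delta$,

$$r_p(\delta,0)+\|v\|^2-1\ge\langle v,Pv\rangle-C\|v\|^2/\sqrt p.$$

Thus $\liminf s_{p,d}\ge Pv(0)$, which increases to $\varrho_d$ as the cube grows. Since $s_{p,d}\le1$, this settles the case $d\le2$.

Let now $d\ge3$ and $h(t):=(M+|t|^2)^{-1/4}$ with $M\ge1$. Differentiation gives $\Delta h\le-\frac14(M+|t|^2)^{-5/4}$. Taylor's formula gives $Ph-h=\frac1{2d}\Delta h+O((M+|t|^2)^{-9/4})$, uniformly in $M$. We fix $M$ so large that, for some $c>0$,

$$(I-P)h\ge c\langle t\rangle^{-5/2}.$$

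The Gaussian bound $p_n(j)\le Cn^{-d/2}e^{-|j|^2/(Cn)}$ (Hebisch and Saloff-Coste, 1993) implies that $P^n\chi(t)\le Cn^{-1/4}\langle t\rangle^{-5/2}$, with $C$ independent of $n$. Given $\eta>0$, we can therefore fix $n$ so large that

$$u:=\eta h+\sum_{k<n}P^k\chi$$

satisfies

$$(I-P)u=\eta(I-P)h+\chi-P^n\chi\ \ge\ \chi+\tfrac12c\eta\langle t\rangle^{-5/2}.$$

The function $u$ is smooth, positive, and equal to $\eta h$ outside a compact set. It thus satisfies the assumptions of Lemma 5.2 and $u\le C\langle t\rangle^{-1/2}$. For some $c'>0$,

$$\frac{Pu(t)}{u(t)}\le1-\frac{\chi(t)}{u(t)}-\frac{c'}{\langle t\rangle^2}.$$

For $p$ large, the last term absorbs the error in Lemma 5.2 for all $t$ at once. The rule $\delta$ of that lemma is then minimax, and

$$r_p(\delta,0)\le1-\frac1{u(0)}\le1-\frac1{G(1)+\eta}.$$

We conclude by letting $\eta\downarrow0$. □

*Reference.* The link between admissibility and recurrence is due to Brown (1971) for diffusions and was developed by Eaton (1992) for Markov chains. The ratio $Pu/u$ plays the role of $\Delta\sqrt m/\sqrt m$ in the risk formula of Stein (1981), where $m$ is the marginal density. In Proposition 5.3, the walk also gives the amount of the best improvement: $s_{p,3}\to0.3405\ldots$ and $s_{p,4}\to0.1932\ldots$

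## Appendix A Notations and standard facts

We write $\mathcal M_1(E)$ for the Borel probability measures on $E$, $\mathfrak d_x$ for the Dirac measure at $x$, and $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$. We set $z_\pm:=\max\{\pm z,0\}$. The standard normal densities on $\mathbb R$ and $\mathbb R^d$ are $\phi$ and $\phi_d$, and $\Phi$ is the standard normal distribution function. The constant $C$ may change from line to line.

The risk is $r_p(\delta,\theta):=\mathbb E_\theta\,\ell_p(\delta(X),\theta)$, and the Bayes risk is $B_p(\pi):=\inf_\delta\int r_p(\delta,\theta)\,d\pi(\theta)$. The loss $\ell_p$ is convex, so randomized rules can be ignored. A prior $\pi\in\Gamma$ is maximin over $\Gamma$ if $B_p(\pi)=V_p(\Gamma)$.

For probability measures with densities $f,f'$ with respect to a common measure, the affinity is $\int\sqrt{ff'}$ and the Hellinger distance is $\|\sqrt f-\sqrt{f'}\|_2$. By the Cauchy–Schwarz inequality, the affinity is 1-Lipschitz for this distance in each argument, and it does not decrease when both measures are convolved with the same probability measure. On $\mathbb R^d$,

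$$\mathrm{Aff}(\mu,\nu)=\inf_{g\in C_b(\mathbb R^d)}\frac12\Big(\int e^g\,d\mu+\int e^{-g}\,d\nu\Big).\tag{A.1}$$

This follows from the arithmetic–geometric mean inequality and from approximating $\frac12\log(d\nu/d\mu)$ by bounded continuous functions. It shows that the affinity is jointly concave and weakly upper semi-continuous.

Finally, the squared Hellinger distance is at most the relative entropy. For $\nu=N(m,\sigma^2)$, the logarithmic Sobolev inequality of Gross (1975) bounds the relative entropy of $\mu$ with respect to $\nu$ by $\frac{\sigma^2}2\int\big((\log\frac{d\mu}{d\nu})'\big)^2\,d\mu$.
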